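# Asymptotically Tight Upload–Broadcast Trade-offs for Clustered Secure Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In clustered secure aggregation, a server obtains the sum of the gradients in each of $K$ clusters and learns nothing else, even if it colludes with $T$ of the $N$ users. Sami and Güler gave two protocols with an offline phase. In one, each user uploads about $K$ gradient lengths online. In the other, each user uploads about one, but all $N$ masked gradients are broadcast. We determine asymptotically how much must be broadcast. We require perfect privacy against passive adversaries, do not charge for the offline phase, and let the gradient length tend to infinity first. Let $R$ be the upload per user and $B$ the total online traffic to the users, both in gradient lengths, with a broadcast counted once. For every integer $M\ge2$, we construct a two-round protocol that tolerates $D<N-T$ dropouts and has $R=1+\frac{K-1}{M}+\frac{K}{N-D-T}$ and $B=T+2M-1$. Conversely, if $N>T+K$, every protocol has $B\ge(T+1)\frac{K-R}{K-1}$, even with nonlinear messages, many rounds and a trusted dealer. For fixed $K$ and $1<R<K$, the optimal broadcast load is therefore asymptotic to $T\frac{K-R}{K-1}$ as $T$ and $N-D-T$ grow, however large $N$ is.**

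***Index Terms*—Clustered federated learning, secure aggregation, communication lower bounds, regenerating codes, interference alignment.**

## I. Introduction

Clustered federated learning (FL) trains one model for each group of users with similar data [1]. In every iteration, each of $N$ users selects one of $K$ models and computes a gradient of length $d$ for it. The server needs the $K$ per-cluster sums. A user's choice of cluster is itself sensitive, so it should be hidden along with the gradient.

Sami and Güler [2] formulated this secure aggregation (SA) problem for a single server that colludes with up to $T$ users. Two of their three protocols move most of the work offline. In clustered masked gradient aggregation (CMGA), a user uploads one masked vector per cluster, about $Kd$ symbols in all. In secure aggregation with masked clusters (SAMC), a user sends only $O(d+K)$ symbols online.

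This comparison counts what a user transmits. In SAMC every masked gradient is broadcast to all users, so the users must listen to $Nd$ symbols. In CMGA they receive only the list of survivors. One can apply each protocol to a part of the gradient, but then any constant-factor saving in upload over CMGA costs $\Theta(Nd)$ broadcast symbols.

That cost may seem unavoidable. The server does not know which masked gradients belong together, so it is unclear how it could combine them before forwarding them. This leads to the following question:

- *How much must be sent to the users in order to bring their upload below $Kd$, while the cluster identities stay hidden?*

For long gradients, the answer is governed by the number of adversaries. The results below concern perfect privacy against passive adversaries. Loads are online loads, measured in units of $d$ in the limit $d\to\infty$, and $D<N-T$ bounds the number of dropouts.

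- We give a two-round protocol with upload load $R=1+\frac{K-1}{M}+\frac{K}{N-D-T}$ and broadcast load $B=T+2M-1$, for any integer $M\ge2$. The broadcast load does not depend on $N$. The protocol needs neither a dealer nor an honest majority.
- For $N>T+K$, we prove that every protocol has $B\ge(T+1)\frac{K-R}{K-1}$. For fixed $K$ and $1<R<K$, this is tight, including the constant, as $T$ and $N-D-T$ tend to infinity.
- For all $N\ge T+2K$ and $1<R\le K$, we show that the optimal broadcast load is
$$\frac{K-R}{K-1}\,\min\Big\{N,\;T+\frac{K-1}{R-1}\Big\},$$
up to an absolute constant factor and a shift of $\frac{K}{N-D-T}$ in $R$.

These are statements about rates. The protocol with $B=T+2M-1$ uses a block length exponential in $N$. A variant trades broadcast load for shorter blocks (Remark 2).

## II. Related Works

SA of a single sum was developed in [3], and its information-theoretic form with dropouts in [4], [5]. Recent capacity results account for key distribution and interaction [6]–[8]. In these problems the coefficients of the sum are public, so the server can add the masked inputs itself. For hidden clusters, the smallest broadcast loads that we know of come from splitting the gradient between CMGA and SAMC [2].

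The closest lower bound is due to Chen, Özgür, Cormode and Bharadwaj [9, Lemma 3.1]. In their model the only feedback is the dropout set, and they show that each message has at least the entropy of the sum. This gives the endpoint $B=0$, $R\ge K$ of our bound. Lower bounds for other functions with preprocessing appear in [10]. Our proof switches between input distributions, as in [11] and in converses for private information retrieval [12]. It also uses Han's averaging argument [13].

Our protocol uses the parity checks and the repair equation of the minimum storage regenerating code of Ye and Barg [14, Construction 1]. Kruglik, Kiah, Dau and Yaakobi [15] randomize the parity-check polynomials of a Reed–Solomon code to hide which symbol is being repaired, at an additive cost in redundancy. Our randomization is of the same kind. The new step is to superpose the repair equations of all $N$ nodes, with secret weights, at the bandwidth of one repair. The possibility of a load independent of $N$ was suggested by interference alignment for compound broadcast channels [16], [17]. The masking of gradients and cluster identities follows SAMC and Beaver's technique [18], and we use ramp secret sharing [19].

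**Organization.** Section III states the model and Section IV describes the protocol. Section V gives the theorems, and Section VI evaluates them numerically. Section VII discusses limitations, and Section VIII concludes. We write $[N]=\{1,\dots,N\}$, and $X_{\mathcal A}$ for $(X_i)_{i\in\mathcal A}$.

## III. Problem Formulation

**Clustered aggregation.** User $i\in[N]$ holds a cluster identity $c_i\in[K]$, where $K\ge2$, and a gradient $\mathbf g_i\in\mathbb F_q^d$. Let $b_{ik}=1$ if $c_i=k$, and $b_{ik}=0$ otherwise. Up to $D$ users may drop out online. A protocol is *correct* if the server always outputs
$$\mathbf S_k=\sum_{i\in\mathcal U_1}b_{ik}\,\mathbf g_i,\qquad k\in[K].\tag{1}$$
Here $\mathcal U_1$ is determined by the dropout pattern and contains every user that never drops out. In our protocols, as in [2], it is the set of users whose first upload arrives. Throughout,
$$\ell\triangleq N-D-T\ge1,\qquad \eta\triangleq K/\ell .$$

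**Protocols.** An offline phase gives $Z_0$ to the server and $Z_i$ to user $i$. The tuple $Z=(Z_0,\dots,Z_N)$ is finite-valued, independent of the inputs, and includes all private coins. Our lower bound allows any distribution of $Z$. Our protocols generate $Z$ over private links between the users.

The online phase has finitely many rounds. In round $t$, user $i$ uploads $X_i^t$, a function of $(c_i,\mathbf g_i,Z_i)$ and the earlier broadcasts $V^{<t}$. The server then broadcasts $V^t$, a function of $Z_0$ and the uploads received so far. We write $X_i$ and $V$ for the messages of all rounds.

Each message lies in a finite set fixed in advance, and its length is the base-$q$ logarithm of the size of that set. The *upload load* and the *broadcast load* are
$$R=\frac1d\max_i\sum_t\operatorname{len}(X_i^t),\qquad B=\frac1d\sum_t\operatorname{len}(V^t).$$
The model also covers private online messages to a user, whether from the server or from another user. Such a message can pass through the server under a one-time pad contained in $Z$. It is then charged once to $B$.

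**Threat model.** The server and any set $\mathcal T$ of at most $T$ users follow the protocol and pool what they see. Their view consists of $Z_0$, $Z_{\mathcal T}$ and all uploads, including those that arrive late.

**Information-theoretic privacy.** A protocol is *private* if, for every such $\mathcal T$ and every dropout pattern, the view has the same distribution under any two input vectors that agree on $\mathcal T$ and have the same sums (1). This is the mutual information condition of [2, Eq. (7)], imposed for all input distributions.

A pair $(R,B)$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $d$, some correct and private protocol has loads at most $R+\epsilon$ and $B+\epsilon$. Let $B^*(R)$ be the infimum of the $B$ for which $(R,B)$ is achievable.

## IV. Secure Aggregation with Syndrome Broadcast

We call the protocol SASB. As in SAMC, user $i$ masks its gradient as $\mathbf x_i=\mathbf g_i-\mathbf r_i$ and its indicators as $y_{ik}=b_{ik}-z_{ik}$. Then
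$$b_{ik}\mathbf g_i=y_{ik}\mathbf x_i+y_{ik}\mathbf r_i+z_{ik}\mathbf r_i+z_{ik}\mathbf x_i.\tag{2}$$
Only the last term calls for a long broadcast, since it multiplies a secret scalar by a long vector held by the server. We first show how to sum such terms from a short broadcast.

### A. Superposed Repair

Fix integers $M\ge2$ and $\gamma\ge1$. Place user $i$ in *group* $\pi(i)=\lceil i/\gamma\rceil$. Groups are public and unrelated to clusters. They serve only to shorten the blocks, and the main case is $\gamma=1$. Put
$$m=\lceil N/\gamma\rceil,\qquad E=T+(\gamma+1)M-1.$$

We assume that $q\ge NM$ and that $\ell M^m$ divides $d$. Neither assumption affects achievability: we may regard several coordinates as one symbol of an extension field, and pad with zeros. Choose $NM$ distinct field elements $\beta_{i,l}$, for $i\in[N]$ and $l\in\mathbb Z_M$. We call the $M$ elements $\beta_{i,l}$ the *points of user $i$*.

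For $v\in\mathbb Z_M^m$, let $\beta_i(v)=\beta_{i,v_{\pi(i)}}$, and let $v[i,l]$ be $v$ with coordinate $\pi(i)$ replaced by $l$. Let $\mathcal W\subset\mathbb Z_M^m$ consist of the $M^{m-1}$ elements whose coordinates sum to zero. For each $i$, the map $(w,l)\mapsto w[i,l]$ is a bijection from $\mathcal W\times\mathbb Z_M$ to $\mathbb Z_M^m$.

Cut each vector $\mathbf x_i\in\mathbb F_q^d$ into $M^m$ equal pieces $\mathbf x_i(w,e)$, indexed by $w\in\mathcal W$ and $0\le e<M$. Define pieces $\mathbf u_i(v)$, for $v\in\mathbb Z_M^m$, by
$$\sum_{l\in\mathbb Z_M}\beta_{i,l}^{\,e}\,\mathbf u_i(w[i,l])=\mathbf x_i(w,e).\tag{3}$$
For each $w$ this is an invertible Vandermonde system, so $\mathbf u_i$ is well defined. The *syndromes* are
$$\mathbf s_e(v)=\sum_{j\in\mathcal U_1}\beta_j(v)^e\,\mathbf u_j(v),\qquad v\in\mathbb Z_M^m,\quad 0\le e<E.\tag{4}$$
They comprise $Ed$ symbols. For a polynomial $f(\alpha)=\sum_{e<E}f_e\alpha^e$, write
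$$\mathbf s[f](v)\triangleq\sum_ef_e\,\mathbf s_e(v)=\sum_{j\in\mathcal U_1}f(\beta_j(v))\,\mathbf u_j(v).\tag{5}$$

Let $P_i$ be the monic polynomial with one simple root at each point of each user in the group of $i$. Let $A_i$ be the polynomial of degree less than $\deg P_i$ that equals $1$ at the points of user $i$ and $0$ at the other roots of $P_i$. Given scalars $z_i$ and polynomials $\rho_{iw}$ of degree less than $T$ (zero if $T=0$), set
$$f_{iw}=z_iA_i+P_i\,\rho_{iw},\qquad i\in[N],\ w\in\mathcal W.\tag{6}$$
Then $\deg f_{iw}<T+\gamma M$, so $\alpha^ef_{iw}(\alpha)$ has degree less than $E$ whenever $e<M$. We may therefore define $\boldsymbol\Phi\in\mathbb F_q^d$ by
$$\boldsymbol\Phi(w,e)=\sum_{i\in[N]}\sum_{l\in\mathbb Z_M}\mathbf s[\alpha^ef_{iw}](w[i,l]).\tag{7}$$
The *parity* of user $j$ is the vector $\mathbf h_j\in\mathbb F_q^{d/M}$ with pieces
$$\mathbf h_j(w)=\sum_{i:\,\pi(i)\ne\pi(j)}f_{iw}(\beta_j(w))\sum_{l\in\mathbb Z_M}\mathbf u_j(w[i,l]),\qquad w\in\mathcal W.\tag{8}$$
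Finally, let $\Lambda_j:\mathbb F_q^{d/M}\to\mathbb F_q^d$ be the public linear map $(\Lambda_j\mathbf h)(w,e)=\beta_j(w)^e\,\mathbf h(w)$.

**Lemma 1.** $\displaystyle\boldsymbol\Phi=\sum_{j\in\mathcal U_1}\big(z_j\mathbf x_j+\Lambda_j\mathbf h_j\big).$

*Proof.* By (5), $\boldsymbol\Phi(w,e)$ is the sum over $i\in[N]$ and $j\in\mathcal U_1$ of
$$\sum_{l}\beta_j(w[i,l])^e\,f_{iw}\big(\beta_j(w[i,l])\big)\,\mathbf u_j(w[i,l]).$$
If $i=j$, then $f_{iw}$ takes the value $z_j$ at these points, and the term equals $z_j\mathbf x_j(w,e)$ by (3). If $i\ne j$ are in the same group, then $f_{iw}$ vanishes at the points of user $j$, and the term is zero. If they are in different groups, then $\beta_j(w[i,l])=\beta_j(w)$ for every $l$. For fixed $j$, the terms of this last kind sum to $\beta_j(w)^e\mathbf h_j(w)$. ∎

**Remark 1.** *For each $i$, the inner sum in (7) is a repair equation for node $i$. User $j$ interferes with it along the direction $(1,\beta_j(w),\dots,\beta_j(w)^{M-1})$, which does not depend on $i$. Hence one parity of length $d/M$ cancels the interference of user $j$ in all $N$ equations. To compute it, user $j$ needs only one value of each $f_{iw}$, and any $T$ such values are independent of $z_i$.*

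### B. The Protocol

Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. A polynomial of degree less than $\ell+T$ *carries* a vector $\boldsymbol\xi$ if its first $\ell$ coefficients are the $\ell$ equal shards $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\ell$ of $\boldsymbol\xi$. To *share* $\boldsymbol\xi$, a user draws fresh uniform vectors $\boldsymbol\nu_1,\dots,\boldsymbol\nu_T$ and gives each user $j$ the value
$$\sum_{l=1}^{\ell}\alpha_j^{l-1}\boldsymbol\xi_l+\sum_{l=1}^{T}\alpha_j^{\ell+l-1}\boldsymbol\nu_l.\tag{9}$$

To share a scalar $\theta$, the user shares the $\ell$ vectors $\theta\mathbf e_1,\dots,\theta\mathbf e_\ell$, where $\mathbf e_l$ is the $l$-th unit vector of $\mathbb F_q^\ell$. Suppose that $\boldsymbol\xi\in\mathbb F_q^d$ later becomes public. User $j$ multiplies its share of $\theta\mathbf e_l$ by $\boldsymbol\xi_l$ and sums over $l$. The result is the value at $\alpha_j$ of a polynomial that carries $\theta\boldsymbol\xi$.

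We apply Section IV-A once for each $k\in[K-1]$, always with the same syndromes, and add the index $k$ to $z$, $\rho$, $f$, $\mathbf h$ and $\boldsymbol\Phi$.

**Offline.** User $i$ draws the following independently and uniformly: a mask $\mathbf r_i\in\mathbb F_q^d$ and, for each $k\in[K-1]$, a scalar $z_{ik}$, a mask $\mathbf n_{ik}\in\mathbb F_q^{d/M}$, and polynomials $\rho_{ikw}$ of degree less than $T$ for $w\in\mathcal W$.

It sends the values $f_{ikw}(\beta_j(w))$ to each user $j$ outside its group. It shares the scalars $z_{ik}$, the coefficients of the $\rho_{ikw}$, the vector $\mathbf r_i$, and the vectors
$$\mathbf a_{ik}=z_{ik}\mathbf r_i+\Lambda_i\mathbf n_{ik}.$$

**Online.** In the first round, user $i$ uploads
$$\mathbf x_i=\mathbf g_i-\mathbf r_i,\qquad y_{ik}=b_{ik}-z_{ik},\qquad\widehat{\mathbf h}_{ik}=\mathbf h_{ik}+\mathbf n_{ik}\qquad(k\in[K-1]).\tag{10}$$
The server broadcasts $\mathcal U_1$, the $y_{ik}$ of the users in $\mathcal U_1$, and the syndromes (4). Define
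$$\boldsymbol\Psi_k=\boldsymbol\Phi_k+\sum_{i\in\mathcal U_1}(\mathbf a_{ik}+y_{ik}\mathbf r_i)\quad(k<K),\qquad\boldsymbol\Psi_K=\sum_{i\in\mathcal U_1}\mathbf r_i.$$
By (6) and (7), $\boldsymbol\Phi_k$ is a sum of shared scalars multiplied by vectors that are computable from the broadcast. Using only its shares and the broadcast, user $j$ can therefore evaluate at $\alpha_j$ a common polynomial that carries $\boldsymbol\Psi_k$. It uploads these $K$ values in the second round.

From any $\ell+T=N-D$ replies, the server interpolates the $\boldsymbol\Psi_k$. It outputs
$$\mathbf S_k=\boldsymbol\Psi_k+\sum_{i\in\mathcal U_1}\big(y_{ik}\mathbf x_i-\Lambda_i\widehat{\mathbf h}_{ik}\big)\quad(k<K),\qquad\mathbf S_K=\boldsymbol\Psi_K+\sum_{i\in\mathcal U_1}\mathbf x_i-\sum_{k<K}\mathbf S_k.\tag{11}$$

### C. The Two Endpoints

We also use two minor variants of the protocols of [2].

*No long broadcast.* User $i$ shares a uniform mask of length $Kd$ offline. Online, it uploads $(b_{i1}\mathbf g_i,\dots,b_{iK}\mathbf g_i)$ minus the mask, and then the sum of the shares that it holds from $\mathcal U_1$. This is CMGA with $\ell$ shards in total. Its loads tend to $(K+\eta,0)$.

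*Full broadcast.* In SASB, omit the $\rho_{ikw}$, the $f_{ikw}$, the parities and their masks. The server broadcasts every received $\mathbf x_i$ in place of the syndromes, and $\boldsymbol\Phi_k=\sum_{i\in\mathcal U_1}z_{ik}\mathbf x_i$. The loads tend to $(1+\eta,N)$.

**TABLE I.** Online loads as $d\to\infty$. Here $L$ is the number of shards per gradient in [2]. In both of its rows, $1/L\ge\eta$.

| Protocol | Upload $R$ | Broadcast $B$ | Condition |
|---|---|---|---|
| CMGA [2] | $K+1/L$ | $0$ | $N-D\ge KL+T$ |
| SAMC [2] | $1+1/L$ | $N$ | $N-D\ge2(KL+T)-1$ |
| SASB, $\gamma=1$ | $1+(K-1)/M+\eta$ | $T+2M-1$ | $N-D\ge T+1$ |

## V. Theoretical Analysis

We begin with the costs and the privacy of SASB.

**Theorem 1.** *Let $M\ge2$, $\gamma\ge1$, $q\ge NM$ and $\ell M^m\mid d$. SASB is correct under any $D$ dropouts. Online, each user uploads $\big(1+\frac{K-1}{M}+\eta\big)d+K-1$ symbols, and the server broadcasts at most $\big(T+(\gamma+1)M-1\big)d+NK$ symbols. Offline, each user sends at most $\eta Nd+O(KN^3M^{m-1})$ symbols.*

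*Proof.* (Correctness) For $k<K$, Lemma 1 gives
$$\boldsymbol\Psi_k=\sum_{i\in\mathcal U_1}\big(z_{ik}\mathbf x_i+z_{ik}\mathbf r_i+y_{ik}\mathbf r_i+\Lambda_i\widehat{\mathbf h}_{ik}\big).$$
By (2), the first formula in (11) equals $\sum_{i\in\mathcal U_1}b_{ik}\mathbf g_i$. The second is correct because $\sum_kb_{ik}=1$.

(Online communication) The messages (10) contain $d+(K-1)(1+d/M)$ symbols, and a reply contains $Kd/\ell$. The broadcast has $Ed$ symbols of syndromes, at most $N(K-1)$ masked indicators, and $N$ symbols to describe $\mathcal U_1$.

(Offline communication) A user sends each other user $K$ vector shares of length $d/\ell$, at most $(K-1)M^{m-1}$ polynomial values, and $(K-1)\ell(1+TM^{m-1})$ symbols of scalar shares. ∎

**Theorem 2.** *(Information-theoretic privacy) SASB and the two protocols of Section IV-C are private against the server and any $T$ users.*

*Proof.* See Appendix A. ∎

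We next turn to the lower bound. For an upload load $R\ge1$, put
$$p\triangleq\frac{R-1}{K-1},\qquad\text{so that}\qquad1-p=\frac{K-R}{K-1}.$$

**Theorem 3.** *(Converse) Let $N\ge T+K+1$ and $R\ge1$. For every $q$ and $d$, any correct and private protocol with upload load at most $R$ has*
$$B\ge(T+1)(1-p).\tag{12}$$
*Moreover, for every integer $1\le n\le N-K-T$,*
$$B\ge T(1-p)+n-2n^2p.\tag{13}$$
*Both bounds hold even if correctness and privacy are required only when nobody drops out.*

*Proof.* See Appendix B. ∎

The right-hand sides are continuous in $R$, so they also bound $B^*(R)$. We now compare them with the construction.

**Theorem 4.** *(Trade-off) Let $1<R\le K$.*

*(a) For every integer $M\ge\max\{2,1/p\}$,*
$$B^*(R+\eta)\le(1-p)\,\frac{M}{M-1}\,(T+2M-1).\tag{14}$$

*(b) Fix $K$ and $R$. Along any sequence of parameters with $T\to\infty$ and $N-D-T\to\infty$,*
$$\frac{B^*(R)}{T}\longrightarrow\frac{K-R}{K-1}.$$

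*(c) Let $N\ge T+2K$ and $\Gamma=(1-p)\min\{N,\,T+1/p\}$. Then $B^*(R)\ge\Gamma/16$ and $B^*(R+\eta)\le6\Gamma$.*

*Proof.* (a) Run SASB with $\gamma=1$ on a fraction $\lambda$ of the coordinates, and the first protocol of Section IV-C on the rest. Use independent randomness and the same two rounds, so that both parts have the same $\mathcal U_1$. For fixed inputs the two views are independent, so the combination is private.

Take $\lambda=(1-p)M/(M-1)$, which is at most $1$ because $M\ge1/p$. The upload load tends to
$$\eta+K-\lambda(K-1)(1-1/M)=\eta+R,$$
and the broadcast load tends to $\lambda(T+2M-1)$.

(b) Eventually $N\ge T+K+1$, so (12) gives the lower limit. Since $\eta\to0$, eventually (a) applies with $R-\eta$ in place of $R$ and $M=\lceil\sqrt T\rceil$. It gives
$$B^*(R)\le\Big(1-p+\frac{\eta}{K-1}\Big)\big(T+O(\sqrt T)\big).$$

(c) For the lower bound, first suppose that $p\ge1/4$. Then $\Gamma\le(1-p)(T+4)$, and (12) gives $B^*(R)\ge\Gamma/4$.

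If $p<1/4$, take $n=\min\{N-K-T,\lfloor1/(4p)\rfloor\}$. Then $2n^2p\le n/2$, and (13) gives $B^*(R)\ge(T+n)/2$. Either $T+n=N-K\ge N/2$, or $n\ge1/(8p)$. In both cases $B^*(R)\ge\Gamma/16$.

For the upper bound, splitting the coordinates between the two protocols of Section IV-C gives $B^*(R+\eta)\le(1-p)N$. This settles $p=1$. For $p<1$, take $M=\lceil1/p\rceil$ in (14). Since $M/(M-1)\le2$ and $2M-1\le3/p$, we also get $B^*(R+\eta)\le6(1-p)(T+1/p)$. ∎

**Remark 2.** *With $\gamma=1$, a gradient is cut into $M^N$ pieces. Taking $\gamma=\lceil N/m_0\rceil$ reduces this to at most $M^{m_0}$ pieces, with broadcast load at most $T+MN/m_0+2M$. If $T$ is at least a fixed fraction of $N$, the limit in Theorem 4(b) can therefore be approached to any fixed accuracy with constant $M$ and $m_0$. The part of the offline cost that does not depend on $d$ is then $O(KN^3)$ symbols per user.*

**Remark 3.** *The restriction $R>1$ in Theorem 4(b) is necessary. At $R=1$, (13) gives $B\ge N-K$ even when $T=0$. Thus the broadcast of SAMC is essentially unavoidable if the upload has no redundancy at all.*

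## VI. Numerical Comparison

Table II evaluates the bounds for $N=10^4$, $T=100$, $D=1000$ and $K=5$, where $\eta<0.0006$. These are limits as $d\to\infty$, not measurements. The baseline $(1-p)N$ splits the gradient between the two endpoints of Section IV-C, whose loads are no larger than those of CMGA and SAMC.

**TABLE II.** Broadcast load at a given upload load. Upper bounds are rounded up and lower bounds down.

| Upload load | Baseline | Upper bound (14) | Lower bound, Theorem 3 |
|---|---|---|---|
| $3+\eta$ | 5000 | 65.8 ($M=8$) | 50.4 |
| $2+\eta$ | 7500 | 98.6 ($M=8$) | 75.7 |
| $1.5+\eta$ | 8750 | 115 ($M=8$) | 88.4 |
| $1.1+\eta$ | 9750 | 179 ($M=40$) | 102.4 |

## VII. Discussion

The main limitation of SASB is its block length. When $T$ is much smaller than $N$, our construction needs gradients far longer than practical models to reach the loads of Table II. Theorem 3 holds for every $d$, but we do not know whether it can be approached in that regime with $d$ polynomial in $N$.

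Our upper bounds count a broadcast once, which suits a shared downlink. With separate links, the same syndromes would be sent to each replying user. The lower bound remains valid for the total traffic over separate links.

The exact value of $B^*(R)$ for fixed $T$ remains open, and we have not optimized the constants in Theorem 4(c). We have not considered statistical privacy or active adversaries.

## VIII. Conclusions

For long gradients and passive adversaries, hiding cluster identities at an upload load near one does not require forwarding all masked gradients. At a fixed upload load $1<R<K$, a broadcast of $(1+o(1))\,T\frac{K-R}{K-1}$ gradient lengths is necessary and sufficient as $T$ and $N-D-T$ grow. This improves on splitting the gradient between CMGA and SAMC by a factor asymptotic to $N/T$, and no protocol improves on it by more.

## Appendix A: Information-Theoretic Privacy

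Consider SASB. Fix the inputs, the dropout pattern, a set $\mathcal T$ with $|\mathcal T|\le T$, and the coins of the users in $\mathcal T$. Choose a set $\mathcal T'\supseteq\mathcal T$ of exactly $T$ users. Let $\mathcal L$ list the following items for all $i\notin\mathcal T$, whether or not user $i$ drops out:

1. $\mathbf x_i$ and the $y_{ik}$;
2. the values $f_{ikw}(\beta_j(w))$ sent to users $j\in\mathcal T$;
3. the masked parities $\widehat{\mathbf h}_{ik}$;
4. all shares (9) that user $i$ gives to users in $\mathcal T'$.

**The list is uniform.** Expose the honest coins in four stages: first all $\mathbf r$ and $z$, then all $\rho$, then all $\mathbf n$, then all $\boldsymbol\nu$. Item $s$ is determined by the first $s$ stages. It therefore suffices to show that item $s$ is uniform given the first $s-1$ stages.

This holds for items 1 and 3, which are one-time padded. In item 2, each $f_{ikw}$ is evaluated at no more than $T$ distinct points, none of which is a root of $P_i$. The $\rho_{ikw}$ are independent and uniform of degree less than $T$, so these values are jointly uniform. Item 4 is uniform because the matrix $(\alpha_j^{\ell+l-1})_{j\in\mathcal T',\,l\in[T]}$ is invertible. Hence the distribution of $\mathcal L$ does not depend on the inputs.

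**The list determines the view.** Suppose that we are given $\mathcal L$, the inputs and coins of $\mathcal T$, and the sums (1). These determine $Z_{\mathcal T}$ and all first-round uploads, and hence the broadcast.

They also determine all shares held by $\mathcal T'$. A reply depends only on the user's shares and the broadcast, so we obtain the values of the $K$ reply polynomials at $\alpha_j$ for $j\in\mathcal T'$. Equation (11) gives the $\boldsymbol\Psi_k$, which supply the first $\ell$ coefficients of these polynomials. The invertible matrix above gives the remaining $T$ coefficients. Thus all replies are determined.

The distribution of the view therefore depends only on the inputs of $\mathcal T$ and on (1).

For the protocols of Section IV-C, delete items 2 and 3 and let item 1 be the first-round uploads. These are again one-time padded, and the vectors carried by the reply polynomials are again determined by them and by (1). The same argument applies. ∎

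## Appendix B: Proof of the Converse

We use only executions without dropouts. Call an assignment $c\in[K]^N$ *anchored* if $c_{N-K+k}=k$ for all $k\in[K]$. All assignments below are anchored. Given $c$, let the gradients be independent, uniform, and independent of $Z$. Write $H_c$ and $I_c$ for entropy and mutual information under this distribution, in units of $d\log q$.

For a partition $[N]=\mathcal A\cup\mathcal H$, put $Z'=(Z_0,Z_{\mathcal A})$ and
$$Y_k=\sum_{i\in\mathcal H}b_{ik}\mathbf g_i,\qquad Y=(Y_1,\dots,Y_K).$$
Let $Y_{-k}$ denote $Y$ without $Y_k$. The first lemma is the usual rectangle property of protocols. It does not use privacy.

**Lemma 2.** *For every $c$ and every partition $[N]=\mathcal A\cup\mathcal H$, the following hold.*

*(i) $\mathbf g_{\mathcal A}$ and $(Z_{\mathcal H},\mathbf g_{\mathcal H})$ are independent given $(Z',V^{<t},X_{\mathcal H}^{\le t})$, for each $t$. They are also independent given $(Z',V,X_{\mathcal H})$.*

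*(ii) $Y$ is a function of $(Z',V,X_{\mathcal H})$. In particular, each $\mathbf g_i$ is a function of $(Z,V,X_i)$.*

*Proof.* (i) The two variables are independent given $Z'$. Prescribe values for the listed broadcasts and uploads. They occur exactly when both of the following hold:

- the users in $\mathcal H$, when fed these broadcasts, produce these uploads;
- the server and the users in $\mathcal A$, when fed these uploads, produce these broadcasts.

Given $Z'$, the first event depends only on $(Z_{\mathcal H},\mathbf g_{\mathcal H})$ and the second only on $\mathbf g_{\mathcal A}$. Conditioning on both preserves independence.

(ii) Condition on $(Z',V,X_{\mathcal H})$. By definition, $Y$ is a function of $\mathbf g_{\mathcal H}$. It is also a function of $\mathbf g_{\mathcal A}$: compute $X_{\mathcal A}$, compute the server's output, and subtract the contribution of $\mathcal A$. By (i), $Y$ is independent of itself, and hence constant. For the last claim, take $\mathcal H=\{i\}$. ∎

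From now on, $\mathcal A,\mathcal Q,\mathcal O$ are consecutive intervals that partition $[N]$, in this order, with
$$|\mathcal A|\le T,\qquad|\mathcal Q|=n\ge1,\qquad|\mathcal O|\ge K.$$
Put $\mathcal H=\mathcal Q\cup\mathcal O$, and define
$$W=(Z',V,X_{\mathcal O}),\qquad G=(Z,V,\mathbf g_{\mathcal O}).$$
The server and $\mathcal A$ together see $W$. For fixed $c$, the variable $G$ determines $W$.

**Lemma 3.** *The joint distribution of $(Z',X_{[N]},V,Y)$ depends on $c$ only through $c_{\mathcal A}$.*

*Proof.* The set $\mathcal H$ contains a user from every cluster, so $Y$ is uniform and independent of $\mathbf g_{\mathcal A}$. Once $c_{\mathcal A}$, $\mathbf g_{\mathcal A}$ and $Y$ are fixed, so are the inputs of $\mathcal A$ and the sums (1). Privacy against $\mathcal A$ then fixes the conditional distribution of $(Z',X_{[N]})$, which determines $V$. ∎

With $c_{\mathcal A}$ fixed, we drop the subscript $c$ from entropies of the variables in Lemma 3. Such an entropy may be bounded under whichever assignment is convenient.

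The next lemma is the main step. It shows that the extra knowledge in $G$ reveals no more about $X_{\mathcal Q}$ than the redundancy of these uploads.

**Lemma 4.** *For every $c$, we have $I_c(X_{\mathcal Q};G\mid W)\le n(R-1)$.*

*Proof.* Let
$$\delta=I_c(\mathbf g_{\mathcal Q};V\mid Z,\mathbf g_{\mathcal O})=H_c(V\mid Z,\mathbf g_{\mathcal O})-H_c(V\mid Z,\mathbf g_{\mathcal H}).$$
Given $G$, the variables $X_{\mathcal Q}$ and $\mathbf g_{\mathcal Q}$ determine each other, by Lemma 2(ii). Hence
$$H_c(X_{\mathcal Q}\mid G)=H_c(\mathbf g_{\mathcal Q}\mid G)=n-\delta.\tag{15}$$
Next, expand round by round:
$$H_c(X_{\mathcal Q}\mid W)=H_c(X_{\mathcal H},V\mid Z')-H_c(X_{\mathcal O},V\mid Z')=\sum_t(\Delta_t+\Delta_t'),$$
where
$$\begin{aligned}\Delta_t&=H_c(X_{\mathcal H}^t\mid Z',V^{<t},X_{\mathcal H}^{<t})-H_c(X_{\mathcal O}^t\mid Z',V^{<t},X_{\mathcal O}^{<t}),\\\Delta_t'&=H_c(V^t\mid Z',V^{<t},X_{\mathcal H}^{\le t})-H_c(V^t\mid Z',V^{<t},X_{\mathcal O}^{\le t}).\end{aligned}$$
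By subadditivity, and since conditioning reduces entropy, $\Delta_t\le H_c(X_{\mathcal Q}^t)$. Thus $\sum_t\Delta_t\le nR$.

In the first term of $\Delta'_t$, the broadcast $V^t$ is a function of $\mathbf g_{\mathcal A}$ and the conditioning variables. By Lemma 2(i), we may add $(Z_{\mathcal H},\mathbf g_{\mathcal H})$ to the conditioning without changing this term. It therefore equals $H_c(V^t\mid Z,\mathbf g_{\mathcal H},V^{<t})$.

The second term of $\Delta'_t$ is at least $H_c(V^t\mid Z,\mathbf g_{\mathcal O},V^{<t})$, because these conditioning variables determine $X_{\mathcal O}^{\le t}$. Summing over $t$ gives $\sum_t\Delta'_t\le-\delta$.

Hence $H_c(X_{\mathcal Q}\mid W)\le nR-\delta$. Since $G$ determines $W$, subtracting (15) proves the lemma. ∎

We use Lemma 4 in the following form. Suppose that, under some $c$, the variables $F$ and $F'$ are functions of $(W,X_{\mathcal Q})$, and $F$ is a function of $(G,F')$. Then
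$$H_c(F\mid W,F')=I_c(F;G\mid W,F')\le I_c(F,F';G\mid W)\le n(R-1).\tag{16}$$
By Lemma 2(ii), $Y$ is a function of $(W,X_{\mathcal Q})$. If all of $\mathcal Q$ is placed in cluster $k$, then $G$ determines $Y_{-k}$. So (16) and Lemma 3 give
$$H(Y_{-k}\mid W)\le n(R-1)\qquad\text{for every }k\in[K].\tag{17}$$

Let $\mu_n$ be the uniform distribution on assignments of $n$ users to distinct clusters if $n\le K-1$, and on all assignments of $n$ users if $n\ge K$.

**Lemma 5.** *Fix $c_{\mathcal A}$ and $c_{\mathcal O}$, and draw $c_{\mathcal Q}$ from $\mu_n$. The average of $H_c(\mathbf g_{\mathcal Q}\mid G)$ is at most $n^2p$ if $n\le K-1$, and at most $2n^2p$ otherwise.*

*Proof.* (Case $n\le K-1$) Take a uniform permutation $\sigma$ of $[K]$, and place the $j$-th user of $\mathcal Q$ in cluster $\sigma(j)$. Define
$$\phi_j=\mathbb E_\sigma\,H\big(Y_{\sigma(j)}\mid Y_{\sigma(j+1)},\dots,Y_{\sigma(K)},W\big).$$
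By symmetry, and since conditioning reduces entropy, $\phi_1\le\dots\le\phi_K$. The chain rule and (17) give $\phi_1+\dots+\phi_{K-1}\le n(R-1)$. Therefore
$$\phi_1+\dots+\phi_n\le\frac{n}{K-1}\,n(R-1)=n^2p.$$
Under this assignment, $G$ determines $W$ and $Y_{\sigma(n+1)},\dots,Y_{\sigma(K)}$. Moreover, $G$ and $Y_{\sigma(1)},\dots,Y_{\sigma(n)}$ together determine $\mathbf g_{\mathcal Q}$. Hence
$$H_c(\mathbf g_{\mathcal Q}\mid G)\le H\big(Y_{\sigma(1)},\dots,Y_{\sigma(n)}\mid Y_{\sigma(n+1)},\dots,Y_{\sigma(K)},W\big).$$
The average of the right-hand side is $\phi_1+\dots+\phi_n$.

(Case $n\ge K$) Put $\kappa=K-1$. Starting from its largest element, cut $\mathcal Q$ into intervals $\mathcal J_0,\mathcal J_1,\dots$ of size $\kappa$, the last possibly smaller. Move $\mathcal J_0,\dots,\mathcal J_{u-1}$ from $\mathcal Q$ to $\mathcal O$, and let $\mathcal Q_u,W_u,G_u$ be the resulting versions of $\mathcal Q,W,G$. This does not change $\mathcal H$ or $Y$, and $|\mathcal Q_u|=n-u\kappa$. For every $c$, (15) and the chain rule give
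$$H_c(\mathbf g_{\mathcal Q}\mid G)\le H(X_{\mathcal Q}\mid W)\le H(Y_{-1}\mid W)+\sum_uH(X_{\mathcal J_u}\mid W_u,Y_{-1}).\tag{18}$$

To bound term $u$, use Lemma 3 to switch assignments. Place the users of $\mathcal J_u$ in distinct clusters other than $1$, and the rest of $\mathcal Q_u$ in cluster $1$. Then $(G_u,Y_{-1})$ determines $\mathbf g_{\mathcal J_u}$, and hence $X_{\mathcal J_u}$. By (16), term $u$ is at most $(n-u\kappa)(R-1)$.

If $n\le2\kappa$, then $\sum_u(n-u\kappa)=2n-\kappa\le n^2/\kappa$. If $n>2\kappa$, the sum is at most $n+n^2/(2\kappa)\le n^2/\kappa$. So the sum in (18) is at most $n^2p$. By (17), the remaining term is at most $n\kappa p\le n^2p$. ∎

**Proof of Theorem 3.** Let $1\le n\le N-K-T$ and $\mathcal N=\{T+1,\dots,T+n\}$. Write $\mathbf g_{>j}=(\mathbf g_{j+1},\dots,\mathbf g_N)$. For every anchored $c$, the chain rule gives
$$\begin{aligned}B&\ge I_c\big(\mathbf g_{[T+n]};V\mid Z,\mathbf g_{>T+n}\big)\\&=\sum_{j=1}^T\big(1-H_c(\mathbf g_j\mid Z,V,\mathbf g_{>j})\big)+n-H_c\big(\mathbf g_{\mathcal N}\mid Z,V,\mathbf g_{>T+n}\big).\end{aligned}$$
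Draw $c_1,\dots,c_T$ uniformly and $c_{\mathcal N}$ from $\mu_n$, all independently, and keep the other identities fixed.

Lemma 5 with $\mathcal A=[j-1]$ and $\mathcal Q=\{j\}$ shows that the $j$-th entropy in the sum has average at most $p$. Lemma 5 with $\mathcal A=[T]$ and $\mathcal Q=\mathcal N$ shows that the last entropy has average at most $2n^2p$, and at most $p$ when $n=1$. Averaging the displayed inequality gives (13) and (12). ∎
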